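# A sharp logarithmic threshold for screening independent categorical covariates under conditionally independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov–Smirnov screening method of Liu, Zhang and Zhao (2018) is stated to retain all active covariates once their marginal signals exceed $(\log p/n)^{1/2}$ by logarithmic factors, provided that the survival and censoring times are independent given all covariates. We show that no procedure has this guarantee, and we determine the signal actually needed when the covariates are independent and categorical with a common known law. Suppose that $n\le p\le\exp(n^\gamma)$ with $\gamma<1$, that $n/\log n$ covariates may be retained, and that the conditional probability of complete follow-up is at least a fixed $g\in(0,1)$. Then the minimax threshold for the Kolmogorov–Smirnov signal is asymptotically
$$\left\{\frac{4\sigma^2H}{\pi\log(n^3/\log p)}\right\}^{1/2},$$
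whatever the value of $g$. Here $H$ is the entropy of a covariate and $\sigma^2$ is the sum of the reciprocals of its two smallest level probabilities. If times lie on a known grid with at least $\log^2n$ and at most polynomially many points, the threshold becomes $[2\sigma^2H/\{\pi\log(n^2/\log p)\}]^{1/2}$. The lower bounds hold even with a vanishing censoring rate, and an exhaustive search attains them.

*Keywords:* Covariate-dependent censoring; Kolmogorov–Smirnov index; Minimax lower bound; Sure screening property

## 1. Introduction

Survival studies in genomics often record far more covariates than subjects. Following Fan and Lv (2008), the analysis usually starts by reducing the $p$ covariates to about $n/\log n$, where $n$ is the sample size. Such a reduction has the sure screening property if it keeps every active covariate with probability tending to one.

Many model-free reductions are available for censored outcomes. For example, Song et al. (2014) used a weighted Kendall correlation; Liu et al. (2018) adapted the fused Kolmogorov filter of Mai and Zou (2015) by comparing Kaplan–Meier curves across slices of each covariate; Hong et al. (2020) studied a family of $L_q$ criteria containing the Kolmogorov one; and Chen et al. (2026) used a modified Chatterjee correlation. Their theories allow marginal signals that decay as a power of $n$. Chen et al. (2026) take the censoring time to be independent of both the survival time and the covariates. Liu et al. (2018) ask only for independence of the two times given the whole covariate vector.

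This weaker assumption is known to cause difficulties. Gorst-Rasmussen and Scheike (2013) discuss how it disturbs their marginal statistic. Robins and Ritov (1997) showed that, with high-dimensional covariates and an unknown missingness mechanism, a marginal mean cannot be estimated uniformly well. Neither result settles the limits of screening, since a screening rule may use the covariates jointly and need not estimate any marginal quantity. Lower bounds for nonparametric variable selection (Comminges and Dalalyan, 2012; Beretta et al., 2025) do not settle them either, because those problems impose no marginal signal condition.

We determine the limit for the index of Liu et al. (2018) with independent, identically distributed categorical covariates. The necessary signal has order $(\log n)^{-1/2}$, and we obtain its leading constant. To our knowledge, neither the order nor the constant was known. The constant comes from a sharp bound on the number of independent covariates that can all have a given Kolmogorov–Smirnov index.

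Several ideas are borrowed. Assigning independent random parameters to rarely repeated covariate patterns goes back to Robins and Ritov (1997). The scale $n^2/\log p$ for coincident pairs appears, up to a logarithmic factor, in Beretta et al. (2025). The role of triples, and the use of a random exponential scale to conceal spacings, come from the two-sample lower bounds of Diakonikolas et al. (2015, 2017). Poissonized within-stratum statistics were used by Canonne et al. (2018), and our triple score is a Cramér–von Mises statistic in the spirit of Lehmann (1951).

Section 2 gives the setting and a screening rule, and Section 3 states the results. Section 4 constructs the least favourable examples. Section 5 applies the results to the method of Liu et al. (2018), and Section 6 concludes. Proofs are in the Appendix.

## 2. Screening procedures via coincident covariate patterns

Let $T>0$ and $C>0$ be the survival and censoring times, and let $\tau$ be the end of the study, so that $C\le\tau$. We observe $n$ independent copies of $(X,\delta,\mathbf Z)$, where $X=\min(T,C)$, $\delta=I(T\le C)$ and $\mathbf Z=(Z_1,\dots,Z_p)$. The active set $\mathcal A$ consists of the coordinates on which the law of $T$ given $\mathbf Z$ depends.

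Each covariate takes the levels $1,\dots,L$ with probabilities $\nu_1,\dots,\nu_L$. With $S_j(t\mid a)=\Pr(T>t\mid Z_j=a)$, the index of Liu et al. (2018) is
$$K_j=\max_{a,b}\sup_{0\le t\le\tau}|S_j(t\mid a)-S_j(t\mid b)|.$$
Write
$$H=-\sum_l\nu_l\log\nu_l,\qquad \sigma^2=\max_{a\ne b}\Big(\frac1{\nu_a}+\frac1{\nu_b}\Big),\qquad \xi_{ab}(z)=\frac{I(z=a)}{\nu_a}-\frac{I(z=b)}{\nu_b}.$$
For $a\neq b$, the variable $\xi_{ab}(Z_j)$ has mean zero and variance $1/\nu_a+1/\nu_b$, and
$$S_j(t\mid a)-S_j(t\mid b)=E\{\xi_{ab}(Z_j)I(T>t)\}.\tag{1}$$

We treat two kinds of time scale, labelled by the number $q$ of subjects that the rule compares at once.

- *Grid times* ($q=2$). There is a known set of $m$ points in $(0,\tau]$, including $\tau$, with $\log^2n\le m\le n^{c_0}$ for a fixed $c_0>0$. The time $C$ lies in this set, and so does $T$ whenever $T\le\tau$.
- *Unrestricted times* ($q=3$). The times may have any distributions.

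Define
$$M=\Big(\frac{n^q}{\log p}\Big)^{1/(q-1)},\qquad \Delta_q=\Big(\frac{2\sigma^2H}{\pi\log M}\Big)^{1/2}.$$

Encode the outcome as the single number $Y=X+2\tau(1-\delta)$. For a covariate $j$, levels $a\ne b$, and subjects labelled $1,\dots,q$, define the score
$$h=\begin{cases}\xi_{ab}(Z_{1j})\,\xi_{ab}(Z_{2j})\,k(Y_1,Y_2),&q=2,\\ \xi_{ab}(Z_{1j})\,\xi_{ab}(Z_{2j})\,I(Y_1\le Y_3)\,I(Y_2\le Y_3),&q=3.\end{cases}$$
To define $k$, number the possible values of $Y$ increasingly from zero, using $\beta=\lceil\log_2(2m)\rceil$ binary digits. Then $k(y,y')$ is the fraction of $r\in\{1,\dots,\beta\}$ for which the numbers of $y$ and $y'$ share their first $r$ digits.

Given a small $\epsilon>0$, let $s=\lfloor(1-\epsilon)\log M/H\rfloor$. A pattern $u\in\{1,\dots,L\}^s$ has probability $\nu(u)=\prod_i\nu_{u_i}$. Call it *typical* if
$$M^{-(1-\epsilon/2)}\le\nu(u)\le M^{-(1-2\epsilon)}.$$
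The *coincidence rule* has three steps.

(a) Draw $n'$ from the Poisson distribution with mean $n/2$, and keep the first $n'$ subjects.

(b) Take a set $V$ of $s$ covariates, an index $j\notin V$ and levels $a\ne b$. Let $h_u$ be the score of the first $q$ kept subjects with $\mathbf Z_V=u$, or zero if there are fewer than $q$. Compute
$$\widehat D(V,j,a,b)=\sum_{u\text{ typical}}w_uh_u,\qquad w_u=\frac{\nu(u)}{\Pr\{\mathrm{Poisson}(n\nu(u)/2)\ge q\}}.$$

(c) Retain $j$ if $\widehat D(V,j,a,b)\ge2(\log n)^{-5}$ for some $V,a,b$.

The rule returns the empty set if $n'>n$ or if the number of retained covariates exceeds the permitted model size $d_n$.

## 3. Threshold for the sure screening property

We use the following conditions.

**A1.** The covariates are independent with a common known law $(\nu_1,\dots,\nu_L)$. This law is fixed, $L\ge2$, and $\nu_*=\min_l\nu_l>0$.

**A2.** $T$ and $C$ are independent given $\mathbf Z$, and $\Pr(C=\tau\mid\mathbf Z)\ge g$ for a fixed $g\in(0,1)$.

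**A3.** $n\le p\le\exp(n^\gamma)$ for a fixed $\gamma\in(0,1)$. Also $1\le d_n\le n$ and $d_n/p\to0$.

Under A1, every inactive covariate has $K_j=0$. Thus $\min_{j\in\mathcal A}K_j$ is the gap $\Delta_{\mathcal B}$ in condition C1 of Liu et al. (2018), with $\mathcal B=\mathcal A$. The first theorem shows how this gap limits the number of active covariates.

**Theorem 1.** *Under A1, let $\kappa_s$ be the supremum of $\min_{j\le s}K_j$ over all conditional laws of $T$ given $Z_1,\dots,Z_s$. As $s\to\infty$,*
$$\kappa_s=\{1+o(1)\}\,\sigma\sqrt{2/(\pi s)}.$$
*Moreover, if $a,b$ attain $\sigma^2$, there is a random index $R\in\{0,\dots,s\}$, drawn conditionally on $Z_1,\dots,Z_s$, such that*
$$\min_{1\le j\le s}E\{\xi_{ab}(Z_j)I(R\ge j)\}\ge\{1-o(1)\}\,\sigma\sqrt{2/(\pi s)}.\tag{2}$$

For fair binary covariates, $\kappa_s\sim\sqrt{8/(\pi s)}$. If all the indices had to be evaluated at one common time, the answer would be the classical value $\sqrt{2/(\pi s)}$ attained by the majority function (O'Donnell, 2014). The supremum over time doubles it.

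Let $\mathcal P_q(\Delta)$ be the set of models on time scale $q$ that satisfy A1, A2 and $K_j\ge\Delta$ for all $j\in\mathcal A$. Define
$$\mathcal E_q(\Delta)=\inf_{\widehat{\mathcal A}}\ \sup_{P\in\mathcal P_q(\Delta)}P(\mathcal A\not\subset\widehat{\mathcal A}),$$
where the infimum runs over all rules, possibly randomized, with $|\widehat{\mathcal A}|\le d_n$.

**Theorem 2.** *Assume A1–A3, and fix $q\in\{2,3\}$ and $\epsilon\in(0,1)$. As $n\to\infty$:*

(1) *$\mathcal E_q\{(1-\epsilon)\Delta_q\}\to1$. This remains true for the subclass in which $|\mathcal A|=O(\log n)$, censoring depends only on active covariates, and $\Pr(C<\tau\mid\mathbf Z)\le3\Delta_q^{1/3}=O\{(\log n)^{-1/6}\}$.*

(2) *If also $d_n\ge(\log n)^{13}$, then $\mathcal E_q\{(1+\epsilon)\Delta_q\}\to0$. The coincidence rule with tuning constant $\min\{\epsilon,(1-\gamma)/4\}$ achieves this.*

The constant can be read as follows. By Theorem 1, a gap $\Delta$ leaves room for about $s=2\sigma^2/(\pi\Delta^2)$ active covariates, which form about $e^{sH}$ typical patterns. Censoring can conceal one further active covariate, except among groups of at least $q$ subjects who share a pattern. Locating it takes roughly $\log p$ such groups, and this many occur when $e^{sH}$ is below $M$.

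## 4. Least favourable examples

We now construct the models used in Theorem 2(1). In this section,
$$s=\lceil(1+\epsilon)\log M/H\rceil,\qquad U=(Z_1,\dots,Z_s),\qquad\eta=\Delta_q^{1/3},$$
and $n$ is large enough that $\eta\le1/6$. Call a pattern $u$ *light* if $\nu(u)\le M^{-(1+\epsilon/2)}$. Choose a hidden index $J>s$, and give each subject the bit
$$B=I(Z_J=1\text{ and }U\text{ is light}).$$

Time is divided into an early period and a late period. The late period contains fixed points $t_0<\dots<t_s\le\tau$. The early period follows a *schedule*, determined by $(U,B)$. A schedule is a list of consecutive stages. Stage $k$ occupies a point or an interval, is of event type or censoring type, and has a mass $e_k$.

For each subject, toss independent coins, one per stage, with success probabilities $e_k/(1-e_1-\dots-e_{k-1})$. Then define the two times as follows.

- Place $T$ uniformly in the first event stage whose coin succeeds. If there is none, set $T=t_R$, with $R$ drawn given $U$ as in (2), independently of the coins.
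- Place $C$ uniformly in the first censoring stage whose coin succeeds. If there is none, set $C=\tau$.

The two times use separate randomness, so they are independent given $\mathbf Z$. The observed time falls in stage $k$ with probability exactly $e_k$, and otherwise $(X,\delta)=(t_R,1)$. Let $f_B$ denote the conditional probability that $T$ is early.

**Example 1 (grid times).** Attach to each pattern $u$ an independent fair bit $\omega_u\in\{0,1\}$. The first grid point is a censoring stage, with mass $\eta$ if $B=0$ and mass $2\eta\omega_U$ if $B=1$. The second grid point is an event stage with mass $\eta$. The points $t_0,\dots,t_s$ are later grid points.

Here $f_0=\eta/(1-\eta)$ and $f_1=\eta/(1-2\eta\omega_U)$. The average $\bar f_1$ of $f_1$ over $\omega_U$ satisfies
$$\bar f_1-f_0=\frac{\eta^3}{(1-\eta)(1-2\eta)}\ge\Delta_2.\tag{3}$$

**Example 2 (unrestricted times).** Attach to each pattern $u$ independent variables $\zeta_u\sim\mathrm{Unif}[\tau/4,\tau/2]$ and $\omega_u\sim\mathrm{Unif}[0,n^2]$, and put $\lambda_u=\tau e^{-\omega_u}/(4n^2)$. The three stages are the thirds of the window $[\zeta_U,\zeta_U+\lambda_U)$, with the types and masses below. Take $t_0>3\tau/4$.

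| | First third | Middle third | Last third |
|---|---|---|---|
| $B=0$ | censoring, $\eta$ | event, $2\eta$ | censoring, $\eta$ |
| $B=1$ | event, $\eta$ | censoring, $2\eta$ | event, $\eta$ |

Here $f_0=2\eta/(1-\eta)$ and $f_1=\bar f_1=\eta+\eta(1-\eta)/(1-3\eta)$, so
$$\bar f_1-f_0=\frac{4\eta^3}{(1-\eta)(1-3\eta)}\ge\Delta_3.\tag{4}$$

In both examples the pattern parameters are drawn once, before sampling, so they define a prior on models. Every resulting model has $\Pr(C<\tau\mid\mathbf Z)\le3\eta$, and hence satisfies A2 for large $n$.

In Example 2 the two schedules give the same observed proportions of events and censorings. They differ only in the order of these outcomes inside the window. Rounding $X$ to a grid would erase that order, which is why the smaller threshold $\Delta_2$ cannot be reached by rounding.

## 5. An application to fused Kolmogorov–Smirnov screening

For categorical covariates, Theorem 1 of Liu et al. (2018) asserts sure screening under their condition C1 whenever $d_n\ge|\mathcal B|$ and
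$$\Delta_{\mathcal B}\gg n^{-1/2}\{\log n\,\log(p\log n)\}^{1/2}.\tag{5}$$
Take $d_n=\lfloor n/\log n\rfloor$. The models in Theorem 2(1) satisfy these requirements with $\mathcal B=\mathcal A$, since their gap is at least of order $(\log n)^{-1/2}$. Yet for every rule there is a sequence of these models along which the probability of retaining $\mathcal A$ tends to zero. The assertion therefore fails under conditional independence alone, and no change of statistic can restore it.

The step affected is Lemma 2 of that paper, which applies the Kaplan–Meier inequality of Bitouzé et al. (1999) within a slice. This requires $T$ and $C$ to be independent given the slice, which does not follow from independence given $\mathbf Z$. If $C$ is independent of $(T,\mathbf Z)$, the step is valid and (5) suffices in our setting. Thus a vanishing amount of covariate-dependent censoring changes the required signal from a power of $n$ to a power of $\log n$.

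Discrete covariates are also the natural case in which to examine that theorem. Suppose that $Z_j$ is continuous and the coarsest partition has the recommended three slices. Condition C2 of Liu et al. (2018) then bounds the oscillation of $S_j(t\mid\cdot)$ by $\Delta_{\mathcal B}/8$ on each interval of probability $2/3$. Two overlapping intervals of this kind cover the line, so the index is at most $\Delta_{\mathcal B}/4$ for every slicing. Condition C1 requires at least $\Delta_{\mathcal B}$ for $j\in\mathcal B$. With this tuning, C1 and C2 therefore exclude continuous active covariates.

## 6. Conclusion

Under A1–A3, and for model sizes of at least $(\log n)^{13}$, the minimax Kolmogorov–Smirnov signal for model-free sure screening is $\{1+o(1)\}\Delta_q$. It does not depend on the follow-up bound $g$, but it does depend on the time scale. When $\log p=n^{o(1)}$, the ratio $\Delta_3/\Delta_2$ tends to $2/\sqrt3$.

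The lower bound extends to every class containing our examples, but it does not cover structured classes such as the Cox model. The upper bound uses the known product law of the covariates and examines $p^{O(\log n)}$ subsets. Its purpose is to show that the lower bound is exact, and we do not propose it for data analysis. We have not optimized the exponent 13 or determined the threshold for exact recovery of $\mathcal A$.

## Appendix. Proofs of theoretical results

Below, $c$ and $c'$ are positive constants that may change between occurrences and depend only on $\nu,g,\gamma,\epsilon,c_0$. By A3, $n\le M\le n^2$ for large $n$, so $\Delta_q$ has order $(\log n)^{-1/2}$.

For a random pattern $U$ of length $s$, $-\log\nu(U)$ is a sum of $s$ independent bounded variables with mean $H$. With the values of $s$ in Sections 2 and 4 respectively, Hoeffding's inequality gives
$$\Pr(U\text{ is not typical})=O(n^{-c}),\qquad\Pr(U\text{ is not light})=O(n^{-c}).\tag{6}$$

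**Lemma 1.** *Let $\chi_1,\dots,\chi_s$ be independent and centred, with $|\chi_j|\le b_0$ and total variance $v^2\le1$. Uniformly over such families, as $b_0\to0$,*
$$E\max_{0\le k\le s}\sum_{j\le k}\chi_j=v\sqrt{2/\pi}+o(1).$$

**Proof.** It suffices to consider sequences of families along which $v$ converges. By Doob's inequality, the maximum has second moment at most $4v^2$. This settles the case $v\to0$ and gives uniform integrability in general.

If the limit of $v$ is positive, Lindeberg's condition holds. The invariance principle for triangular arrays (Prokhorov, 1956) says that the partial sums, divided by $v$ and indexed by their normalized variances, converge weakly in $C[0,1]$ to Brownian motion. The maximum of Brownian motion on $[0,1]$ has mean $\sqrt{2/\pi}$. □

**Proof of Theorem 1.** For the upper bound, choose any levels $a_j\ne b_j$ and times $t_j$. Relabel the covariates so that $t_1\le\dots\le t_s$, and put $\xi_j=\xi_{a_jb_j}(Z_j)$. The set $\{j:t_j<T\}$ is an initial segment, so
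$$\sum_j\xi_jI(T>t_j)\le\max_{0\le k\le s}\sum_{j\le k}\xi_j.$$
Take expectations, apply Lemma 1 to $\xi_j/(\sigma\sqrt s)$, and optimize the levels and times. By (1),
$$\sum_{j\le s}K_j\le\{1+o(1)\}\,\sigma\sqrt{2s/\pi}.$$

For the lower bound, put $\xi_j=\xi_{ab}(Z_j)$, which has variance $\sigma^2$. Consider the finite game in which one player chooses $j$, the other chooses a map $R$ from patterns to $\{0,\dots,s\}$, and the payoff is $E\{\xi_jI(R\ge j)\}$. The minimax theorem gives, for randomized $R$,
$$\max_R\min_jE\{\xi_jI(R\ge j)\}=\min_\alpha\Phi(\alpha),\qquad\Phi(\alpha)=E\max_{0\le k\le s}\sum_{j\le k}\alpha_j\xi_j,$$
where $\alpha$ ranges over probability vectors.

Suppose first that $\|\alpha\|_2\ge s^{-0.4}$. The sum $W=\sum_j\alpha_j\xi_j$ satisfies $EW^4\le c'(EW^2)^2$, so Hölder's inequality yields $E|W|\ge c\|\alpha\|_2$. Hence $\Phi(\alpha)\ge E|W|/2\ge cs^{-0.4}$, which exceeds the required bound for large $s$.

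Suppose instead that $\|\alpha\|_2<s^{-0.4}$. The coordinates larger than $s^{-0.7}$ have total mass at most $s^{-0.1}$. Set them to zero and call the result $\alpha'$. By conditional Jensen's inequality, $\Phi(\alpha)\ge\Phi(\alpha')$. Moreover,
$$\|\alpha'\|_2\ge(1-s^{-0.1})s^{-1/2},\qquad\max_j\alpha_j'/\|\alpha'\|_2=O(s^{-0.2}).$$
Lemma 1 gives $\Phi(\alpha')\ge\{1-o(1)\}\sigma\sqrt{2/(\pi s)}$, uniformly in $\alpha$. This proves (2).

Finally, let $T=t_R$ for points $0<t_0<\dots<t_s\le\tau$. Evaluating (1) at $t_{j-1}$ gives the lower bound on $\kappa_s$. □

The next two lemmas concern the examples of Section 4.

**Lemma 2.** *In both examples, with prior probability tending to one uniformly in $J$, the model belongs to $\mathcal P_q\{(1-\epsilon)\Delta_q\}$ and has $\mathcal A=\{1,\dots,s,J\}$.*

**Proof.** Fix the pattern parameters. Comparing levels 1 and 2 of $Z_J$ at a time between the two periods gives
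$$K_J\ge E\{(f_1-f_0)I(U\text{ light})\}.$$
For $j\le s$, evaluating (1) at $t_{j-1}$ gives
$$K_j\ge E\big[\xi_{ab}(Z_j)I(R\ge j)\{1-f_0-\nu_1(f_1-f_0)I(U\text{ light})\}\big].$$

Averaging the right sides over the prior replaces $f_1$ by the constant $\bar f_1$. By (3), (4) and (6), the first average is at least $\{1-o(1)\}\Delta_q$. Both $f_0$ and $\bar f_1$ are $O(\eta)$. Hence, by (2) and (6), each of the other averages is at least
$$\{1-o(1)\}\sigma\sqrt{2/(\pi s)}-O(n^{-c})=\{(1+\epsilon)^{-1/2}-o(1)\}\Delta_q.$$

In Example 2 the right sides do not depend on the pattern parameters. In Example 1 each is a constant plus $\sum_{u\text{ light}}\nu(u)c_u\omega_u$ with bounded coefficients $c_u$, so its variance is $O(1/M)$. By Chebyshev's inequality, all $s+1$ of them are within $n^{-1/4}$ of their averages with probability $1-O(sn^{-1/2})$.

Since $(1+\epsilon)^{-1/2}>1-\epsilon$, all $s+1$ indices then exceed $(1-\epsilon)\Delta_q$ for large $n$. These covariates are therefore active, and no other covariate enters the construction. □

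**Lemma 3.** *Fix a pattern $u$ and at most $q-1$ subjects with that pattern and with prescribed bits $B$. Average the joint law of their outcomes $(X,\delta)$ over the parameters attached to $u$. The result is within $7/n^2$ in total variation of a law that does not depend on the bits.*

**Proof.** In Example 1 there is one subject. For either bit, the averaged masses of the two stages are $\eta$ and $\eta$, so the laws coincide.

In Example 2, each subject has an observed early event, an observed early censoring or a late event with probabilities $2\eta$, $2\eta$ and $1-4\eta$. These probabilities, and the law of a late time, depend neither on the bit nor on the window. Condition on the three-way type of each subject. An early subject then has $X=\zeta_u+\lambda_ux$, where $x$ is independent of the window. For either bit and either early type, $x$ has a density on $[0,1]$ that is bounded by 3 and symmetric about $1/2$.

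Given $\omega_u$ and $x$, the time $X$ is a translate of $\zeta_u$ by at most $\tau/(4n^2)$. Its law is thus within $n^{-2}$ of $\mathrm{Unif}[\tau/4,\tau/2]$. This handles the case of one early subject.

With two early subjects, $X'-X=\lambda_u(x'-x)$ does not involve $\zeta_u$. The law of $(X,X'-X)$ is therefore within $n^{-2}$ of the product of that uniform law and the law of $X'-X$. Given $x$ and $x'$,
$$\log|X'-X|=\log\lambda_u+\log|x'-x|,$$
and $\log\lambda_u$ is uniform on an interval of length $n^2$. Replacing $X'-X$ by $\lambda_u\,\mathrm{sign}(x'-x)$ thus changes its law by at most
$$n^{-2}E\big|\log|x'-x|\big|\le6n^{-2}\int_0^1|\log y|\,dy=6n^{-2}.$$
By symmetry, the sign is fair whatever the bits, and it is independent of $\lambda_u$. □

The upper bound needs three further lemmas. Write $\|Q-Q'\|_K$ for the supremum distance between the distribution functions of two laws on the line.

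**Lemma 4.** *Let $(T,C)$ and $(T',C')$ each be a pair of independent times, with $C,C'\le\tau$, $\Pr(C=\tau)\ge g$ and $\Pr(C'=\tau)\ge g$. Let $S,S'$ be the survival functions of $T,T'$, and let $Q,Q'$ be the corresponding laws of $Y$. Then*
$$\sup_{t\le\tau}|S(t)-S'(t)|^2\le5g^{-2}\|Q-Q'\|_K.$$

**Proof.** Put $\rho=\|Q-Q'\|_K$, $F=1-S$ and $G(x)=\Pr(C\ge x)$. Define
$$r(x)=\Pr(X\ge x)=S(x-)G(x),\qquad\Gamma(dx)=\Pr(X\in dx,\delta=1)=G(x)F(dx),$$
and define the primed quantities likewise.

The event $\{X\ge x\}$ corresponds to the union of an interval and a half-line for $Y$, so $|r-r'|\le3\rho$. Also $|\Gamma(A)-\Gamma'(A)|\le2\rho$ for every interval $A\subset[0,\tau]$. Let
$$\mu=r\Gamma'-r'\Gamma=r(\Gamma'-\Gamma)+(r-r')\Gamma.$$
The function $r$ is monotone with values in $[0,1]$. Integrating over its level sets therefore gives $|\mu(A)|\le2\rho+3\rho=5\rho$ for every such interval.

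Suppose without loss of generality that $S(t)>S'(t)$. The quotient rule for functions of bounded variation gives
$$1-\frac{S'(t)}{S(t)}=\int_{[0,t]}\frac{S(x-)F'(dx)-S'(x-)F(dx)}{S(x)S(x-)}=\int_{[0,t]}\frac{\mu(dx)}{S(x)S(x-)G(x)G'(x)}.$$
The last integrand is positive, nondecreasing and at most $\{gS(t)\}^{-2}$. Integrating over its level sets bounds the integral by $5\rho\{gS(t)\}^{-2}$. Hence $S(t)\{S(t)-S'(t)\}\le5\rho/g^2$, and the claim follows because $S(t)\ge S(t)-S'(t)$. □

For given $(V,j,a,b)$, let $Q_{u,l}$ be the law of $Y$ given $\mathbf Z_V=u$ and $Z_j=l$. Set
$$\rho_u=\|Q_{u,a}-Q_{u,b}\|_K,\qquad\bar\rho(V,j,a,b)=\sum_u\nu(u)\rho_u.$$
Let $D_u$ be the mean score of $q$ independent subjects with $\mathbf Z_V=u$.

**Lemma 5.** *Under A1, $\rho_u^2/\beta^2\le D_u\le4\rho_u$ if $q=2$, and $\nu_*\rho_u^3/3\le D_u\le\rho_u$ if $q=3$.*

**Proof.** Put $\mu=Q_{u,a}-Q_{u,b}$. If $q=2$, then $D_u=\beta^{-1}\sum_A\mu(A)^2$, where $A$ runs over the dyadic blocks at the $\beta$ levels. Every proper initial segment is a disjoint union of at most $\beta$ blocks, so the Cauchy–Schwarz inequality gives $\rho_u^2\le\beta^2D_u$. At each level, $\max_A|\mu(A)|\le2\rho_u$ and $\sum_A|\mu(A)|\le2$, which gives the upper bound.

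If $q=3$, let $F_l$ be the distribution function of $Q_{u,l}$. Then
$$D_u=\sum_l\nu_l\int(F_a-F_b)^2\,dF_l\le\rho_u^2\le\rho_u.$$
Suppose that $F_a(y)-F_b(y)=d>0$. For $x\in(F_b(y),F_a(y))$, the quantile $y_x=F_a^{-1}(x)$ is at most $y$, so $F_a(y_x)-F_b(y_x)\ge x-F_b(y)$. Squaring and integrating over $x$ gives $\int(F_a-F_b)^2dF_a\ge d^3/3$. The same argument applies with $a$ and $b$ exchanged. Taking the supremum over $y$ completes the proof. □

Censoring may depend on all $p$ covariates, so inactive covariates can also have large $\bar\rho$. The last lemma bounds their number independently of $p$.

**Lemma 6.** *Assume A1, and let $s\ge1$ and $0<r\le1$. The number of indices $j$ with $\bar\rho(V,j,a,b)\ge r$ for some $a,b$ and some set $V\not\ni j$ of size $s$ is at most $c's\{s+\log(1/r)\}/r^2$.*

**Proof.** Put $r_0=r\nu_*^{s+1}/2$, and cut the line at the quantiles of $Y$ of orders $r_0,2r_0,\dots$ below one. Treat the cut points and the remaining open intervals as separate cells. There are at most $3/r_0$ cells, and each open cell has probability at most $r_0$. Given the values of any $s+1$ covariates, each open cell therefore has probability at most $r/2$. Let $\widetilde Y$ be the cell containing $Y$.

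Suppose that $\bar\rho(V,j,a,b)\ge r$. Let $v_u$ be the total variation distance between the laws of $\widetilde Y$ under $Q_{u,a}$ and $Q_{u,b}$. Then $\rho_u\le v_u+r/2$, so $\sum_u\nu(u)v_u\ge r/2$. Write $\mathrm{MI}$ for mutual information. Pinsker's inequality for the levels $a$ and $b$, followed by the triangle inequality and Jensen's inequality, gives
$$\mathrm{MI}(Z_j;\widetilde Y\mid\mathbf Z_V)\ge\nu_*\sum_u\nu(u)v_u^2\ge\nu_*r^2/4.$$

Start with $W=\varnothing$. While some qualifying $j$ lies outside $W$, replace $W$ by $W'=W\cup V\cup\{j\}$, using a set $V$ that qualifies $j$. Since the covariates are independent,
$$\begin{aligned}\mathrm{MI}(\widetilde Y;\mathbf Z_{W'})-\mathrm{MI}(\widetilde Y;\mathbf Z_W)&\ge\mathrm{MI}(Z_j;\widetilde Y\mid\mathbf Z_{W'\setminus\{j\}})=\mathrm{MI}(Z_j;\widetilde Y,\mathbf Z_{W'\setminus\{j\}})\\&\ge\mathrm{MI}(Z_j;\widetilde Y,\mathbf Z_V)\ge\nu_*r^2/4.\end{aligned}$$
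The total information cannot exceed $\log(3/r_0)$, so there are at most $4\log(3/r_0)/(\nu_*r^2)$ steps. Each step adds at most $s+1$ indices, and the final set contains every qualifying index. □

**Proof of Theorem 2.** For part (1), take the prior of Example 1 if $q=2$ and that of Example 2 if $q=3$. Let $J$ be independent of the pattern parameters and uniform on $\{s+1,\dots,p\}$.

Call a subject *crowded* if its pattern is light and is shared by at least $q-1$ other subjects. The set of crowded subjects depends only on the first $s$ covariates. Its size $N$ satisfies
$$EN\le n\big\{nM^{-(1+\epsilon/2)}\big\}^{q-1}\le n^{-\epsilon/2}\log p.$$
By A3, $\log p\le(1+\log n)\log(p/d_n)$ for large $n$. Markov's inequality then shows that $2^N\le(p/d_n)^{1/2}$ with probability tending to one.

Condition on the whole covariate matrix and on $J$, and average over the pattern parameters. Outcomes belonging to different patterns are independent. Subjects whose patterns are not light have $B=0$, whatever $J$ is. Apply Lemma 3 to the light patterns carried by fewer than $q$ subjects, of which at most $n$ occur.

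It follows that the law of all outcomes is within $7/n$ in total variation of a law $\Pi_{\mathbf v}$ that depends on $J$ only through the vector $\mathbf v\in\{0,1\}^N$ of bits of the crowded subjects. For any rule, the probability of $J\in\widehat{\mathcal A}$ given the covariate matrix is thus at most
$$\frac7n+\frac1{p-s}\sum_{\mathbf v}\sum_{j>s}\Pi_{\mathbf v}(j\in\widehat{\mathcal A})\le\frac7n+\frac{2^Nd_n}{p-s}.$$
Hence $\Pr(J\in\widehat{\mathcal A})\to0$, uniformly over rules. By Lemma 2, with prior probability tending to one the model lies in the stated subclass and $J$ is active. This proves part (1).

For part (2), we may assume that $\epsilon\le(1-\gamma)/4$, because decreasing $\epsilon$ enlarges the class. Let $s$ be as in Section 2, and put $\theta=(\log n)^{-5}$. All bounds below are uniform over $\mathcal P_q\{(1+\epsilon)\Delta_q\}$.

*Size of the active set.* Theorem 1 gives $\kappa_s\sim(1-\epsilon)^{-1/2}\Delta_q$. Since $(1-\epsilon)^{-1/2}<1+\epsilon$ for $\epsilon\le1/4$, we have $|\mathcal A|<s$ for large $n$.

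*Concentration.* As $\Pr(n'>n)\to0$, we may analyse the rule on an infinite sequence of subjects. For fixed $(V,j,a,b)$, Poisson sampling makes the $h_u$ independent, and
$$E\widehat D=D:=\sum_{u\text{ typical}}\nu(u)D_u.$$
We have $\Pr\{\mathrm{Poisson}(\lambda)\ge q\}\ge c\min(1,\lambda^q)$. By the definition of $M$ and by A3, every typical $u$ therefore satisfies
$$w_u\le c'\max\{\nu(u),\,n^{-q}\nu(u)^{1-q}\}\le\bar w:=c'n^{-\epsilon/2}/\log p.$$
The summands $w_uh_u$ are bounded in absolute value by $\nu_*^{-2}\bar w$. Their variances add up to at most $\nu_*^{-4}\sum_{u\text{ typical}}w_u\nu(u)\le\nu_*^{-4}\bar w$. Bernstein's inequality yields
$$\Pr(|\widehat D-D|>\theta)\le2\exp(-c\,\theta^2n^{\epsilon/2}\log p).$$
There are at most $L^2p^{s+1}$ choices of $(V,j,a,b)$, and $s=O(\log n)$. With probability tending to one, $|\widehat D-D|\le\theta$ for all of them. We work on this event.

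*Active covariates pass.* Let $j\in\mathcal A$. Choose $V\supset\mathcal A\setminus\{j\}$ of size $s$ with $j\notin V$, and choose $a,b,t$ with $|S_j(t\mid a)-S_j(t\mid b)|\ge\Delta_q$.

The law of $T$ given $\mathbf Z$ depends only on $(\mathbf Z_V,Z_j)$. By A2, $T$ and $C$ are therefore independent given $(\mathbf Z_V,Z_j)$, and the conditional probability of $C=\tau$ is at least $g$. Write $S(t\mid u,l)=\Pr(T>t\mid\mathbf Z_V=u,Z_j=l)$, so that $S_j(t\mid l)=\sum_u\nu(u)S(t\mid u,l)$ by A1. Lemma 4 and Jensen's inequality give
$$\bar\rho\ge\frac{g^2}5\sum_u\nu(u)\{S(t\mid u,a)-S(t\mid u,b)\}^2\ge\frac{g^2\Delta_q^2}5\ge\frac c{\log n}.$$
By Lemma 5 and Jensen's inequality, with $\beta=O(\log n)$ when $q=2$, we obtain $\sum_u\nu(u)D_u\ge c(\log n)^{-4}$ on both time scales. By (6), atypical patterns contribute $O(n^{-c})$ to this sum. Thus $D\ge3\theta$ for large $n$, so $\widehat D\ge2\theta$ and $j$ passes step (c).

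*Few covariates pass.* If $j$ passes, then $D\ge\theta$ for some $V,a,b$, and Lemma 5 gives $\bar\rho\ge\theta/4$. By Lemma 6, at most $O\{(\log n)^{12}\}$ indices pass. This is below $d_n$ for large $n$, so the rule returns a set containing $\mathcal A$. □
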